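# On the Supremum of Multiple Stochastic Integrals over Products of Function Classes

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\nu_n$ be the standardized empirical measure of an i.i.d. sample, and let $f$ be a bounded measurable function of $s$ variables. We estimate the tail of the supremum of the integrals $\int f(x_1,\dots,x_s)\prod g_j(x_j)\,\nu_n(dx_j)$, where each $g_j$ runs through a countable, uniformly bounded class. The classes enter only through an integral of their own first order Rademacher moduli. The resulting integral condition cannot be weakened within a family of regular moduli. For estimates which are uniform in the distribution and in the kernel we obtain a necessary and sufficient condition on the classes. The upper bound has a Poisson counterpart, valid at all levels.

## Introduction

Let $\xi_1,\xi_2,\dots$ be independent random variables with distribution $\mu$ on a measurable space $X$. Let $n\ge1$ be an integer, and let $N$ be a Poisson variable with mean $n$, independent of the sample. Put

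$$\nu_{n,m}=\frac1{\sqrt n}\Big(\sum_{i=1}^m\delta_{\xi_i}-n\mu\Big),\qquad \nu_n=\nu_{n,n},\qquad \pi_n=\nu_{n,N}.$$

Thus $\nu_n$ is the standardized empirical measure, and $\pi_n$ is the standardized Poisson process. By a *class* we mean a non-empty countable set of measurable functions with values in $[-1,1]$. Given a class $\mathcal F$ on $X^s$, classes $\mathcal G_1,\dots,\mathcal G_s$ on $X$ and a finite signed measure $\nu$, define

$$Z(\nu)=\sup_{f\in\mathcal F,\ g_j\in\mathcal G_j}\Big|\int f(x_1,\dots,x_s)\,g_1(x_1)\cdots g_s(x_s)\,\nu(dx_1)\dots\nu(dx_s)\Big|.$$

In the case of main interest $\mathcal F$ consists of a single, arbitrary kernel.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs, independent of the sample. We measure the size of a class $\mathcal G$ on $X$ by the modulus

$$\omega_{\mathcal G}(\delta)=\sup_{m\ge1}\ \sup_{\mu(A)\le\delta}\ \frac1{\sqrt m}\,E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^m\varepsilon_i\,g(\xi_i)1_A(\xi_i)\Big|$$

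and by the number

$$\Gamma(\mathcal G)=\omega_{\mathcal G}(1)+\int_0^\infty\omega_{\mathcal G}(e^{-r^2})\,d(r^{s-1}).\tag{1.1}$$

For $s=1$ the integral is zero. Let $\mathcal N(t)$ be the supremum, over all finitely supported probability measures $q$ on $X^s$, of the number of $L_2(q)$-balls of radius $t$ needed to cover $\mathcal F$. Set

$$\kappa=\Big(\int_0^1(1+\log\mathcal N(t))^{s/2}dt\Big)^{1/s},\qquad a_j=\kappa+\Gamma(\mathcal G_j).$$

For a single kernel $\kappa=1$.

**Theorem 1.** *There is a constant $C_s$, depending only on $s$, such that if $a_1,\dots,a_s$ are finite, then for all $n\ge1$ and $u\ge0$*

$$P\Big(Z(\nu_n)>\prod_{j=1}^s(u+C_sa_j)\Big)\le e^{-u^2/2}.\tag{1.2}$$

**Theorem 2.** *Put $h(v)=(1+v)\log(1+v)-v$. Under the conditions of Theorem 1, for all $n\ge1$ and $u\ge0$*

$$P\Big(Z(\pi_n)>\prod_{j=1}^s(u+C_sa_j)\Big)\le \exp\big(-nh(u/\sqrt n)\big).\tag{1.3}$$

It follows from (1.2) that

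$$P(Z(\nu_n)>x)\le C\exp(-\alpha x^{2/s})\quad\text{for all }x>0,\ n\ge1,\tag{1.4}$$

for every $\alpha<1/2$, where $C$ depends on $\alpha$, $s$ and $\max a_j$.

Major [11] proved (1.4), with some $\alpha=\alpha_s>0$, in the following case: $\mu$ is uniform on $[0,1]$, there is one kernel, $\mathcal G_1$ consists of the indicators of the intervals $[0,t]$, and $\mathcal G_2=\dots=\mathcal G_s=\{1\}$. He proved the Poisson analogue for $x<n^{s/2}$. He also suggested that more general suprema should be possible, and this is the question studied here.

Later extensions treat all integrands as one class of functions of $s$ variables, and restrict its entropy. Major [12] assumes polynomial covering numbers. The chaining method of Arcones and Giné [3] (see also [6]) requires the power $s/2$ of the entropy to be integrable. The recent bounds of Minsker and Yao [14] contain the corresponding functional $\gamma_{2/s}$. Adamczak [1] reduces the moments of suprema of degenerate $U$-statistics to expected suprema, which remain to be estimated.

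In Theorem 1 the entropy condition of order $s/2$ is imposed on $\mathcal F$ only. So the choice $\mathcal G_j=\{1\}$ gives (1.4) under the uniform entropy conditions just mentioned, while the classes $\mathcal G_j$ may be far too large for these conditions. The next two results describe in what sense the condition on the $\mathcal G_j$ is best possible.

**Theorem 3.** *Let $s\ge2$, and let $\mu$ be uniform on $[0,1)$. Let $\varphi$ be a non-decreasing concave function on $[0,1]$ such that $\varphi(0)=0$, $\varphi(1)=1$ and $\delta^{-1/4}\varphi(\delta)$ is non-increasing on $(0,1]$. If*

$$\int_0^\infty\varphi(e^{-r^2})\,d(r^{s-1})=\infty,\tag{1.5}$$

*then there are a class $\mathcal G_1$ with $\omega_{\mathcal G_1}\le\varphi$ and a kernel $|f|\le1$ such that $\sup_nEZ(\nu_n)=\infty$ for $\mathcal F=\{f\}$ and $\mathcal G_2=\dots=\mathcal G_s=\{1\}$. In particular (1.4) fails for all $C$ and $\alpha>0$.*

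For instance, $\varphi(\delta)=(1+\frac1{2s}\log\frac1\delta)^{-(s-1)/2}$ yields a class to which Theorem 1 applies in every multiplicity less than $s$, but for which (1.4) fails in multiplicity $s$.

This dependence on the multiplicity disappears if the estimate is required for all $\mu$. Define

$$R(\mathcal G)=\sup_{m\ge1}\ \sup_{x_1,\dots,x_m\in X}\frac1{\sqrt m}\,E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^m\varepsilon_ig(x_i)\Big|.$$

Conditioning on the sample and applying Jensen's inequality, we get for every $\mu$

$$\omega_{\mathcal G}(\delta)\le R(\mathcal G)\sqrt\delta,\qquad \Gamma(\mathcal G)\le C_sR(\mathcal G).\tag{1.6}$$

**Theorem 4.** *Suppose that $X$ has at least two points, that its one-point sets are measurable, and that $\sup_{g\in\mathcal G_j}\sup_x|g(x)|=1$ for each $j$. There are $c_s,C_s>0$, depending only on $s$, such that for all $p\ge1$*

$$c_s\prod_{j=1}^s\big(R(\mathcal G_j)+\sqrt p\big)\le\sup_{\mu,\,n,\,f}\|Z(\nu_n)\|_p\le C_s\prod_{j=1}^s\big(R(\mathcal G_j)+\sqrt p\big).\tag{1.7}$$

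*Here $\mathcal F=\{f\}$, $|f|\le1$, and infinite values are allowed. Hence (1.4) holds with constants independent of $\mu$ and $f$ if and only if all $R(\mathcal G_j)$ are finite, that is, if and only if it holds in this sense for each class separately with $s=1$.*

For $s=1$ this is a variant of the description of uniform Donsker classes by Giné and Zinn [7]. The point is that no further condition arises for $s\ge2$.

We give two applications. Let $\psi$ be a convex, strictly increasing function on $[0,\infty)$ with $\psi(0)=0$ and $\psi(1)=1$. For a function $I$ on $[0,1]$, let $\|I\|_\psi$ be the infimum of those $c>0$ for which $\sum\psi(|I(t_k)-I(t_{k-1})|/c)\le1$ for all partitions of $[0,1]$. It dominates $\sup_t|I(t)-I(0)|$.

**Corollary.** *Let $f$ be measurable, $|f|\le1$.*

*a) If $\mu$ is uniform on the unit square, then for all $n\ge1$ and $u\ge0$*

$$P\Big(\sup\Big|\int_{K_1\times\dots\times K_s}f\,d\nu_n^{\otimes s}\Big|>(u+C_s)^s\Big)\le e^{-u^2/2},$$

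*where the supremum is over all closed convex subsets $K_1,\dots,K_s$ of the square.*

*b) Let $\mu$ be uniform on $[0,1]$, and put $I(t)=\int_{[0,t]\times[0,1]^{s-1}}f\,d\nu_n^{\otimes s}$. If $\psi(v)=O(v^2/\log\log\frac1v)$ as $v\to0$, then for all $n\ge1$ and $u\ge0$*

$$P\big(\|I\|_\psi>(u+C_{s,\psi})^s\big)\le e^{-u^2/2}.$$

The planar convex sets have $L_2(\mu)$-entropy of order $1/t$, so the entropy integral with power $s/2$ diverges for every $s\ge2$. Part b) concerns the very process considered in [11]. Its supremum is replaced by the variation norm which Taylor [16] found to be exact for Brownian motion.

The exponents in (1.2) and (1.3) are the natural ones. Take $\mathcal G_j=\{1\}$. If $f=r(x_1)\cdots r(x_s)$, where $r=\pm1$ has mean zero, then $Z(\nu_n)=|\int r\,d\nu_n|^s$, and the central limit theorem shows that $1/2$ cannot be increased. If $f=1$, then $Z(\pi_n)=n^{-s/2}|N-n|^s$, and $h$ is the large deviation rate of $N$. For one degenerate $U$-statistic the constant $1/2$ was obtained asymptotically in [13]. Our bounds do not improve when the kernels have small variance, so they do not replace the estimates of that kind in [1, 2, 12, 13].

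Section 2 bounds the expectation of $Z$ by removing the classes $\mathcal G_j$ one at a time. In Sect. 3 we pass from expectations to tails. Theorem 3 is proved in Sect. 4, and the remaining statements in Sect. 5.

*Remark.* All integrals are ordinary integrals with respect to finite signed measures, with the diagonals included. By dominated convergence $Z$ does not change if pointwise limits of sequences are added to a class. This takes care of the uncountable suprema above.

## 2. Some Moment Estimates

From now on $C$ and $c$ are positive constants which depend only on $s$ and may vary from line to line. In Sects. 2 and 3 the numbers $a_j$ are finite. Note that $a_j\ge\kappa\ge1$.

We need two lemmas. The first is a standard consequence of the contraction principle. The second uses the decomposition into level sets known from multiplier inequalities (see [10, 17]).

**Lemma 1.** *Let $|\alpha_i(t)|\le1$ and $|\beta_i(t)|\le B_i$ for $i\le m$ and all $t$ in a countable set. Then*

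$$E\sup_t\Big|\sum\varepsilon_i\alpha_i(t)\beta_i(t)\Big|\le4E\sup_t\Big|\sum\varepsilon_iB_i\alpha_i(t)\Big|+4E\sup_t\Big|\sum\varepsilon_i\beta_i(t)\Big|.$$

**Lemma 2.** *Let $\sigma=m^{-1/2}\sum_{i\le m'}\varepsilon_i\delta_{\xi_i}$ with $m'\le m$. Let $Y(x)\ge0$, $x\in X$, be a bounded, jointly measurable random field, independent of $\sigma$. Assume that $\|Y(x)\|_p\le Bp^{(s-1)/2}$ for all $x$ and $p\ge2$. Then for every class $\mathcal G$*

$$E\sup_{g\in\mathcal G}\Big|\int gY\,d\sigma\Big|\le CB\,\Gamma(\mathcal G).$$

*Proof of Lemma 1.* We may assume that all $B_i>0$. The function $\phi_i(v)=\min(v^2,4B_i^2)/(4B_i)$ is 1-Lipschitz and vanishes at zero, and

$$\alpha_i\beta_i=\phi_i(B_i\alpha_i+\beta_i)-\phi_i(B_i\alpha_i-\beta_i).$$

For such functions $E\sup_t|\sum\varepsilon_i\phi_i(v_i(t))|\le2E\sup_t|\sum\varepsilon_iv_i(t)|$ by [10, Theorem 4.12]. We apply this to both terms and use the triangle inequality. ∎

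*Proof of Lemma 2.* Write $\omega=\omega_{\mathcal G}$ and $Y=\int_0^\infty1_{\{Y>t\}}dt$. Conditioning on $Y$, we see that the expectation in question is at most

$$\int_0^\infty E\,\omega\big(\mu\{x:Y(x)>t\}\big)\,dt.\tag{2.1}$$

If $s=1$, then $\mu\{Y>B\}=0$ almost surely, and (2.1) is at most $B\omega(1)$.

Let $s\ge2$, and substitute $t=eB(2r^2)^{(s-1)/2}$. For $r\ge1$, Markov's inequality with $p=2r^2$ gives $P(Y(x)>t)\le e^{-2r^2}$ for each $x$. Hence $E\mu\{Y>t\}\le e^{-2r^2}$, and $\mu\{Y>t\}\le e^{-r^2}$ outside an event of probability at most $e^{-r^2}$. So the integrand in (2.1) is at most $\omega(e^{-r^2})+e^{-r^2}\omega(1)$. For $r<1$ it is at most $\omega(1)$. The lemma follows from (1.1). ∎

For $J\subset\{1,\dots,s\}$ we write a point of $X^s$ as $(x_J,y)$, where $y$ collects the coordinates outside $J$. Consider the independent random measures

$$\sigma_j=m^{-1/2}\sum_{i\le m_j}\varepsilon_{j,i}\delta_{\xi_{j,i}},\qquad 0\le m_j\le m,$$

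built from independent copies of the sample and of the signs. For $I\subset J$ put

$$T(J,I,y)=\sup_{f\in\mathcal F,\ g_j\in\mathcal G_j\,(j\in I)}\Big|\int f(x_J,y)\prod_{j\in I}g_j(x_j)\prod_{j\in J}\sigma_j(dx_j)\Big|,\qquad b(J,I)=\kappa^{|J\setminus I|}\prod_{j\in I}a_j.$$

**Lemma 3.** *For all $I\subset J$, all $y$ and all $p\ge2$ we have $\|T(J,I,y)\|_p\le Cp^{|J|/2}b(J,I)$.*

*Proof of Lemma 3.* We use induction on $|J|+|I|$. Write $T=T(J,I,y)$. If $J=\emptyset$, then $T\le1$. Otherwise we may assume that $m_j\ge1$ for all $j\in J$, since $T=0$ in the remaining case. For $j\in J$ define

$$Y_j(x)=T(J\setminus\{j\},I\setminus\{j\},(y,x)),$$

where $x$ is put in the $j$-th coordinate. This field is independent of the variables defining $\sigma_j$, and by induction

$$\|Y_j(x)\|_p\le Cp^{(|J|-1)/2}\,b(J\setminus\{j\},I\setminus\{j\}).\tag{2.2}$$

If the pair $(\xi_{j,i},\varepsilon_{j,i})$ is replaced by an independent copy $(\xi',\varepsilon')$, then $T$ changes by at most $m^{-1/2}(Y_j(\xi_{j,i})+Y_j(\xi'))$. So the corresponding difference of the Doob martingale of $T$ has $L_p$-norm at most $2m^{-1/2}\sup_x\|Y_j(x)\|_p$. Martingale differences satisfy $\|\sum d_i\|_p^2\le(p-1)\sum\|d_i\|_p^2$ for $p\ge2$ (Rio [15]). There are at most $sm$ differences, so (2.2) gives

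$$\|T-ET\|_p\le Cp^{|J|/2}b(J,I).$$

It remains to show that $ET\le Cb(J,I)$.

Suppose first that $I=\emptyset$. Here we use the chaining argument of [3]. Put $k=|J|$ and condition on the points $\xi_{j,i}$. Let $q$ be the product of their $k$ empirical distributions and of the point mass at $y$. The integral $S_f=\int f(x_J,y)\prod_J\sigma_j(dx_j)$ is a Rademacher chaos of order $k$, so Bonami's inequality gives

$$\|S_f-S_{f'}\|_p\le p^{k/2}\|f-f'\|_{L_2(q)}.$$

Choose minimal $2^{-l}$-nets of $\mathcal F$ in $L_2(q)$, starting with $\{0\}$ for $l=0$. There are at most $\mathcal N(2^{-l})^2$ links between the levels $l-1$ and $l$. Estimating their maximum with $p=2+2\log\mathcal N(2^{-l})$, we get

$$ET\le C\sum_{l\ge1}2^{-l}(1+\log\mathcal N(2^{-l}))^{k/2}\le C\int_0^1(1+\log\mathcal N(t))^{k/2}dt\le C\kappa^k.$$

The last step is Jensen's inequality.

Now let $j\in I$. We apply Lemma 1 to the signs $\varepsilon_{j,i}$, with all other variables fixed. Take $\alpha_i=g_j(\xi_{j,i})$, and let $\beta_i$ be $m^{-1/2}$ times the integral over the other variables, evaluated at $x_j=\xi_{j,i}$. Then $|\beta_i|\le m^{-1/2}Y_j(\xi_{j,i})$, and therefore

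$$ET\le4E\sup_{g\in\mathcal G_j}\Big|\int gY_j\,d\sigma_j\Big|+4ET(J,I\setminus\{j\},y).$$

We estimate the first term by Lemma 2 and (2.2), and the second by induction. This yields

$$ET\le C(\Gamma(\mathcal G_j)+\kappa)\,b(J\setminus\{j\},I\setminus\{j\})=Cb(J,I).\qquad∎$$

We return to a single sample. Define

$$Z_J(y,\nu)=\sup_{f\in\mathcal F,\ g_j\in\mathcal G_j}\Big|\int f(x_J,y)\prod_{j\in J}g_j(x_j)\,\nu(dx_j)\Big|.$$

In particular $Z_\emptyset\le1$, and $Z_J=Z$ for $J=\{1,\dots,s\}$.

**Proposition 4.** *Let $\nu=\pi_n$, or $\nu=\nu_{n,m}$ with $\max(0,n-s)\le m\le n$. Then $EZ_J(y,\nu)\le C\prod_{j\in J}a_j$ for all $J$ and $y$.*

*Proof of Proposition 4.* Put $D_i=\delta_{\xi_i}-\mu$ for $i\ge1$, and $D_0=\theta\mu$ with a real number $\theta$. We show that for all $m\ge0$

$$EZ_J\Big(y,\sum_{i=0}^mD_i\Big)\le C(\sqrt m+|\theta|)^{|J|}\prod_{j\in J}a_j.\tag{2.3}$$

With $\theta=m-n$ this gives the statement for $\nu_{n,m}$. It also gives the statement for $\pi_n$ after conditioning on $N$, because the first $s$ moments of $(\sqrt N+|N-n|)/\sqrt n$ are bounded uniformly in $n\ge1$.

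The case $m=0$ of (2.3) is trivial, so let $m\ge1$. For $S\subset J$ and $H\subset\{1,\dots,m\}$ put

$$U(S,H,y')=\sup_{f,\,g_j}\Big|\sum_{\iota:S\to H\text{ injective}}\int f(x_S,y')\prod_{j\in S}g_j(x_j)\,D_{\iota(j)}(dx_j)\Big|.$$

We claim that, uniformly in $y'$,

$$EU(S,H,y')\le Cm^{|S|/2}\prod_{j\in S}a_j.\tag{2.4}$$

This is clear for $S=\emptyset$. Otherwise we use the classical decoupling by a random partition (cf. [6]). Assign each element of $H$, independently and uniformly, to one of the sets $H_j$, $j\in S$. The probability that $\iota(j)\in H_j$ for all $j$ equals $|S|^{-|S|}$ if $\iota$ is injective, and zero otherwise. Thus the sum in $U$ is $|S|^{|S|}$ times the average, over the partitions, of the integral with respect to $\bigotimes_{j\in S}\sum_{i\in H_j}D_i$. For a fixed partition these factors are independent. Symmetrizing them one after the other replaces the $j$-th factor by $2\sqrt m\,\sigma_j$ with $m_j=|H_j|$. Now (2.4) follows from Lemma 3.

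Expand $(\sum_{i=0}^mD_i)^{\otimes J}$ as a sum over the maps $\iota:J\to\{0,\dots,m\}$. Let $S$ be the set of those $j$ for which $\iota(j)$ is a non-zero value taken only once. Group the terms according to $S$ and the restriction $\iota'$ of $\iota$ to $J\setminus S$. Within a group, $\iota|_S$ runs through all injections into $H=\{1,\dots,m\}\setminus\iota'(J\setminus S)$.

Suppose that $\iota'$ takes the value zero $d$ times. The measure $\bigotimes_{j\in J\setminus S}D_{\iota'(j)}$ has total variation at most $2^s|\theta|^d$, and it is independent of the $\xi_i$, $i\in H$. We integrate with respect to it last, using $|g_j|\le1$ and (2.4). The group then contributes at most $C|\theta|^dm^{|S|/2}\prod_Ja_j$ to (2.3). Every non-zero value of $\iota'$ is taken at least twice, so there are at most $Cm^{(|J|-|S|-d)/2}$ groups with given $S$ and $d$. Summation gives (2.3). ∎

## 3. The Proof of Theorems 1 and 2

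We treat both theorems together. Put $\eta=n^{-1/2}$. Let $\Lambda(\lambda)=\lambda^2/2$ in the empirical case, and $\Lambda(\lambda)=n(e^{\lambda\eta}-1-\lambda\eta)$ in the Poisson case. Then $\Lambda^*(u)=\sup_{\lambda\ge0}(\lambda u-\Lambda(\lambda))$ equals $u^2/2$ and $nh(u/\sqrt n)$, respectively. In both cases $0\le\Lambda'(\lambda)\le e^\lambda$ for $\lambda\ge0$.

In the empirical case we call the measures $\nu_{n,m}$ with $\max(0,n-s+k)\le m\le n$ *$k$-admissible*. In the Poisson case the only $k$-admissible measure is $\pi_n$. Theorems 1 and 2 are contained in the case $k=s$ of the next result.

**Proposition 5.** *There are constants $0=L_0\le L_1\le\dots\le L_s$, depending only on $s$, such that*

$$P\Big(Z_J(y,\nu)>\prod_{j\in J}(u+L_ka_j)\Big)\le e^{-\Lambda^*(u)}\tag{3.1}$$

*for all $y$ and $u\ge0$, whenever $|J|\le k$ and $\nu$ is $k$-admissible.*

The idea of controlling a polynomial through its sections of lower order goes back to Borell [4] in the Gaussian case; see also [1, 8]. We combine it with the entropy method (see [5]). The method is applied to a function of $Z_J$ which changes by at most $\eta$ when a point is added, unless some section is large.

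*Proof of Proposition 5.* The case $k=0$ is trivial. Assume the statement for $k-1$. A $k$-admissible measure is also $(k-1)$-admissible, so we only have to consider $|J|=k$. Fix $J$ and $y$, and put $D=2s+5$ and $L=L_{k-1}+D$. For $I\subset J$ define

$$Q_I(w)=\prod_{j\in I}(w+La_j),\qquad W_I(y',\nu)=\min\{w\ge0:\ Z_I(y',\nu)\le Q_I(w)\}.$$

Let $y_I^x$ be the extension of $y$ whose coordinates in $J\setminus I$ all equal $x$, and set

$$V(x,\nu)=\max_{I\subsetneq J}W_I(y_I^x,\nu).$$

*Step 1. The effect of one point.* Let $\nu'$ be any finite signed measure. Write $w_0=W_J(y,\nu')$, $w_1=w_1(x)=W_J(y,\nu'+\eta\delta_x)$ and $V=V(x,\nu')$. We claim that

$$|w_1-w_0|>\eta\quad\Longrightarrow\quad V>0,\quad\max(w_0,w_1)\le V+1,\quad|w_1-w_0|\le\eta(V+2)^s.\tag{3.2}$$

Write $Q=Q_J$. Expanding $(\nu'+\eta\delta_x)^{\otimes J}$ and using $|g_j(x)|\le1$, we get

$$|Z_J(y,\nu'+\eta\delta_x)-Z_J(y,\nu')|\le\sum_{I\subsetneq J}\eta^{|J\setminus I|}Q_I(V)=Q(V+\eta)-Q(V).$$

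Let $w^-$ and $w^+$ be the smaller and the larger of $w_0,w_1$. Since $Q(W_J)=\max(Z_J,Q(0))$, it follows that

$$Q(w^+)-Q(w^-)\le Q(V+\eta)-Q(V).\tag{3.3}$$

The polynomial $Q$ is convex and strictly increasing on $[0,\infty)$. If $V\le w^-$, then the right side of (3.3) is at most $Q(w^-+\eta)-Q(w^-)$, so $w^+\le w^-+\eta$. Under the hypothesis of (3.2) we therefore have $V>w^-\ge0$. Then (3.3) gives $Q(w^+)\le Q(V+\eta)$, and so $w^+\le V+1$. Finally, since $La_j\ge1$, (3.3) also gives

$$(w^+-w^-)Q'(0)\le\eta Q'(V+1)\le\eta(V+2)^sQ'(0).$$

This proves (3.2).

*Step 2. The exceptional term.* For $\lambda\ge0$ put

$$\Delta(\lambda)=\sup E\big[1_{\{V>0\}}(V+2)^{2s}e^{\lambda(V+2)}\big],\qquad V=V(x,\nu'),$$

where the supremum is over all $x$ and all $(k-1)$-admissible $\nu'$. We show that

$$\Delta(\lambda)\le Ce^{\Lambda(\lambda)-\lambda}.\tag{3.4}$$

As $a_j\ge1$, we have $Q_I(v)\ge\prod_I(v+D+L_{k-1}a_j)$. By induction, $P(V>v)\le2^se^{-\Lambda^*(v+D)}$ for $v\ge0$. Put $\beta=e^{-\lambda-1}$. Then $\Lambda(\lambda+\beta)\le\Lambda(\lambda)+1$, and hence

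$$\Lambda^*(v+D)\ge(\lambda+\beta)(v+D)-\Lambda(\lambda)-1.$$

Splitting according to the events $\{l<V\le l+1\}$, we obtain

$$\Delta(\lambda)\le2^se^{\Lambda(\lambda)+1-(D-3)\lambda}\sum_{l\ge0}(l+3)^{2s}e^{-\beta l}\le Ce^{\Lambda(\lambda)-(D-3)\lambda}\beta^{-2s-1}.$$

By the choice of $D$ and $\beta$ this is (3.4).

*Step 3. An entropy inequality.* Let $\nu$ be $k$-admissible, and put $W=W_J(y,\nu)$ and $F=e^{\lambda W}$. The variable $W$ does not exceed the total variation of $\nu$, so all its exponential moments are finite. With $\operatorname{Ent}F=E(F\log F)-EF\log EF$, we claim that

$$\operatorname{Ent}F\le(\lambda\Lambda'(\lambda)-\Lambda(\lambda))\,EF+3\lambda^2\Delta(\lambda).\tag{3.5}$$

We shall use the function $\tau(t)=te^t-e^t+1=\int_0^tve^v\,dv$. It satisfies $0\le\tau(t)\le\frac12t^2\max(e^t,1)$, and $\tau(t)\le\tau(t')$ if $|t|\le t'$.

In the Poisson case take $\nu'=\pi_n$ in Step 1. Wu's inequality [18] states that $\operatorname{Ent}e^G\le nE\int e^G\tau(D_xG)\,\mu(dx)$ for a functional $G$ of a Poisson process with intensity $n\mu$. Here $D_xG$ is the change of $G$ caused by adding the point $x$. Thus

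$$\operatorname{Ent}F\le nE\int e^{\lambda w_0}\tau(\lambda(w_1-w_0))\,d\mu.$$

Where $|w_1-w_0|\le\eta$, the integrand is at most $F\tau(\lambda\eta)$. Elsewhere, by (3.2), it is at most $\frac12\lambda^2\eta^21_{\{V>0\}}(V+2)^{2s}e^{\lambda(V+2)}$. Since $n\tau(\lambda\eta)=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$, we get (3.5).

In the empirical case $\nu=\nu_{n,m}$. We use the tensorization inequality $\operatorname{Ent}F\le\sum_{i\le m}E\operatorname{Ent}_iF$, where $\operatorname{Ent}_i$ is the entropy with respect to $\xi_i$ alone (see [5]). Fix $i$, and take $\nu'=\nu-\eta\delta_{\xi_i}$ in Step 1. This measure is independent of $\xi_i$, and it has the law of the $(k-1)$-admissible measure $\nu_{n,m-1}$. We condition on the variables other than $\xi_i$.

Let $\bar w(x)$ be the point of $[w_0-\eta,w_0+\eta]$ nearest to $w_1(x)$, and let $B=\{x:\bar w(x)\ne w_1(x)\}$. The conclusions of (3.2) hold on $B$. Define $w_*$ by $e^{\lambda w_*}=\int e^{\lambda\bar w}d\mu$, so that $|w_*-w_0|\le\eta$. For every bounded function $w$,

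$$\operatorname{Ent}_\mu e^{\lambda w}=\min_v\ e^{\lambda v}\int\tau(\lambda(w-v))\,d\mu,$$

and for $w=\bar w$ the minimum is attained at $v=w_*$. Consequently

$$\operatorname{Ent}_iF=\operatorname{Ent}_\mu e^{\lambda w_1}\le\operatorname{Ent}_\mu e^{\lambda\bar w}+e^{\lambda w_*}\int_B\tau(\lambda(w_1-w_*))\,d\mu.\tag{3.6}$$

Let $\operatorname{Var}_t$ denote the variance under the probability measure proportional to $e^{t\bar w}\mu$. Then $\operatorname{Var}_t\bar w\le\eta^2$, and so

$$\operatorname{Ent}_\mu e^{\lambda\bar w}=e^{\lambda w_*}\int_0^\lambda t\operatorname{Var}_t\bar w\,dt\le\frac{\lambda^2\eta^2}2\Big(\int e^{\lambda w_1}d\mu+\int_Be^{\lambda(V+2)}d\mu\Big).$$

On $B$ we have $|w_1-w_*|\le2\eta(V+2)^s$ and $\max(w_1,w_*)\le V+2$. So the last term in (3.6) is at most

$$2\lambda^2\eta^2\int_B(V+2)^{2s}e^{\lambda(V+2)}d\mu.$$

Since $V>0$ on $B$, these bounds give $E\operatorname{Ent}_iF\le\eta^2\lambda^2(\frac12EF+3\Delta(\lambda))$. We sum over $i$ and use $m\eta^2\le1$ to get (3.5).

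*Step 4. Integration.* Put $H(\lambda)=\lambda^{-1}(\log Ee^{\lambda W}-\Lambda(\lambda))$, extended continuously by $H(0)=EW\ge0$. By (3.5) and (3.4),

$$H'(\lambda)\le\frac{3\Delta(\lambda)}{Ee^{\lambda W}}\le Ce^{-\lambda-\lambda H(\lambda)}.$$

Thus $H'(\lambda)\le Ce^{-\lambda}$ wherever $H(\lambda)\ge EW$. Integrating from the last point at which $H\le EW$, we find that $H(\lambda)\le EW+C$ for all $\lambda$. The exponential Markov inequality now gives

$$P(W>u+EW+C)\le e^{-\Lambda^*(u)}.\tag{3.7}$$

If $W>0$, then $Z_J=Q(W)$. Hence in all cases $Z_J\ge WQ'(0)\ge W\prod_{l\in J\setminus\{j\}}a_l$ for every $j\in J$. By Proposition 4 the shift in (3.7) therefore satisfies $EW+C\le C'a_j$ for every $j\in J$, where $C'$ depends only on $s$. Since $Z_J\le Q(W)$, relation (3.7) implies (3.1) with $L_k=L+C'$. ∎

## 4. The Proof of Theorem 3

For $M\ge2$ put $c_l=\varphi(l/M)-\varphi((l-1)/M)$, $1\le l\le M$. These numbers are non-negative and non-increasing, and their sum is 1. We use the Lorentz norm

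$$|v|_\varphi=\max_\pi\sum_{l=1}^Mc_{\pi(l)}|v_l|=\int_0^\infty\varphi\Big(\frac{\#\{l:|v_l|>t\}}M\Big)dt,\qquad v\in\mathbb R^M,\tag{4.1}$$

where $\pi$ runs through the permutations. It is monotone in each $|v_l|$, and it is at most $\max|v_l|$.

Divide $[0,1)$ into $M$ equal intervals $B_1,\dots,B_M$. Divide each of these into $M^5$ equal intervals, which we call cells. Let $\mathcal H_M$ consist of the functions which equal $\pm M^{-2}c_{\pi(l)}$ on each cell in $B_l$, where the permutation $\pi$ and the signs of the cells are arbitrary. For a signed measure $\rho$ we have

$$\sup_{g\in\mathcal H_M}\Big|\int g\,d\rho\Big|=|v(\rho)|_\varphi,\qquad\text{where } v_l(\rho)=M^{-2}\sum_{\text{cells }K\subset B_l}|\rho(K)|.$$

Put $\mathcal H=\bigcup_{M\ge2}\mathcal H_M$ and $\mathcal G_1=\frac13\mathcal H$.

*Part a). The modulus.* Let $\mu(A)\le\delta$ with $0<\delta\le1$. Put $\rho=m^{-1/2}\sum_{i\le m}\varepsilon_i1_A(\xi_i)\delta_{\xi_i}$ and $v_l=v_l(\rho)$. We have $E|\rho(K)|\le\mu(A\cap K)^{1/2}$, so the Schwarz inequality gives

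$$Ev_l\le(M\mu(A\cap B_l))^{1/2}\le1.$$

Hence the proportion of indices with $Ev_l>t$ is at most $\delta/t^2$. By (4.1) and the monotonicity of $\delta^{-1/4}\varphi(\delta)$,

$$|Ev|_\varphi\le\int_0^1\varphi(\min(1,\delta/t^2))\,dt\le\varphi(\delta)\int_0^1t^{-1/2}dt=2\varphi(\delta).$$

Deleting the $i$-th point changes $v_l$ by at most $M^{-2}m^{-1/2}1_{A\cap B_l}(\xi_i)$. The Efron–Stein inequality therefore yields

$$\operatorname{Var}v_l\le M^{-4}\mu(A\cap B_l),\tag{4.2}$$

and so $E\max_l|v_l-Ev_l|\le M^{-2}\sqrt\delta$. Summing these fluctuations over $M$, we get

$$\omega_{\mathcal H}(\delta)\le2\varphi(\delta)+\sqrt\delta\le3\varphi(\delta),$$

because $\varphi(\delta)\ge\delta^{1/4}$. Thus $\omega_{\mathcal G_1}\le\varphi$.

*Part b). The kernel.* Let $r_1,r_2,\dots$ be the Rademacher functions, and put

$$f_M(x_1,\dots,x_s)=\sum_{l=1}^M1_{B_l}(x_1)\,r_l(x_2)\cdots r_l(x_s).$$

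Write $v_l=v_l(\nu_n)$ and $z_l=\int r_l\,d\nu_n$. For $\mathcal F=\{f_M\}$ we have

$$3Z(\nu_n)\ge\big|(v_l|z_l|^{s-1})_{l\le M}\big|_\varphi\ge\min_lv_l\cdot\big|(|z_l|^{s-1})_{l\le M}\big|_\varphi.\tag{4.3}$$

Fix $M$ and let $n\to\infty$. By the central limit theorem, $Ev_l\to(2(1-M^{-6})/\pi)^{1/2}>3/4$. The proof of (4.2) gives $\operatorname{Var}v_l\le M^{-5}$. Hence $P(\min_lv_l<1/2)\le16M^{-4}$ for large $n$. Moreover, $(z_l)_{l\le M}$ converges in law to a vector $(\gamma_l)_{l\le M}$ of independent standard normal variables.

By (4.1), the Glivenko–Cantelli theorem and Fatou's lemma, almost surely

$$\liminf_{M\to\infty}\big|(|\gamma_l|^{s-1})_{l\le M}\big|_\varphi\ge\int_0^\infty\varphi\big(P(|\gamma_1|>r)\big)\,d(r^{s-1}).$$

This integral is infinite by (1.5), since $P(|\gamma_1|>r)\ge e^{-r^2}$ for large $r$. So (4.3) shows that $EZ(\nu_n)$ is unbounded as $M$ and $n$ vary.

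For each $n$ the map $f\mapsto EZ(\nu_n)$, with $\mathcal F=\{f\}$, is a continuous seminorm on the Banach space of bounded Borel functions on $[0,1)^s$. We have shown that these seminorms are not uniformly bounded on the unit ball. By the Banach–Steinhaus theorem they are unbounded at some fixed $f$ with $|f|\le1$. ∎

## 5. The Proof of Theorem 4 and of the Corollary

*Proof of Theorem 4.* The normalization implies that $R(\mathcal G_j)\ge1$. By Theorem 1 and (1.6), $Z(\nu_n)$ is stochastically smaller than $\prod(U+CR(\mathcal G_j))$, where $P(U>u)=e^{-u^2/2}$. Hölder's inequality gives the upper bound in (1.7).

For the lower bound choose for each $j$ a finite sequence in $X$. Let $\rho_j$ be the value which it gives to the expression in the definition of $R(\mathcal G_j)$, and let $\mu_j$ be its empirical distribution. It is enough to prove the bound with $\rho_j$ in place of $R(\mathcal G_j)$.

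Choose points $y_j$ with $\sup_{g\in\mathcal G_j}|g(y_j)|\ge1/2$. Let $K$ be a set which contains these points and satisfies $2\le|K|\le s+1$. Let $\mu_0$ be uniform on $K$, and put

$$\mu=\frac{\mu_0+\mu_1+\dots+\mu_s}{s+1}.$$

Put $\chi_j=1$ if $\rho_j\ge4\sqrt{(s+1)p}$, and $\chi_j=1_{\{y_j\}}$ otherwise. For the kernel $f=\prod\chi_j(x_j)$ we have

$$Z(\nu)=\prod_{j=1}^sS_j(\nu),\qquad S_j(\nu)=\sup_{g\in\mathcal G_j}\Big|\int\chi_jg\,d\nu\Big|.$$

The $S_j$ are seminorms on the finite dimensional space of signed measures on the support of $\mu$. In this space $\nu_n$ converges in law to the $\mu$-Brownian bridge $G$. Hence $\sup_n\|Z(\nu_n)\|_p\ge\|Z(G)\|_p$.

Let $\zeta$ be the signed measure on $K$ with mass $\sqrt p$ at all points but one, and with total mass zero. Its squared Cameron–Martin norm is $\sum_{y\in K}\zeta(\{y\})^2/\mu(\{y\})\le Cp$. The Cameron–Martin formula and Jensen's inequality give

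$$\log EZ(G)^p\ge p\sum_{j=1}^sE\log S_j(G+\zeta)-Cp.\tag{5.1}$$

By a theorem of Latała [9], $\exp(E\log S(Y))\ge c\,ES(Y)$ for every log-concave random vector $Y$ and every seminorm $S$, with a universal $c>0$. By convexity and the symmetry of $G$ we also have $ES_j(G+\zeta)\ge\max(ES_j(G),S_j(\zeta))$. In view of (5.1) it therefore suffices to check that

$$\max(ES_j(G),S_j(\zeta))\ge c(\rho_j+\sqrt p).\tag{5.2}$$

If $\chi_j=1_{\{y_j\}}$, then $S_j(\zeta)\ge\sqrt p/2$ and $\rho_j<4\sqrt{(s+1)p}$, so (5.2) holds.

Let $\chi_j=1$. If $\gamma$ is an independent standard normal variable, then $G+\gamma\mu$ is a Gaussian white noise with control measure $\mu$. It has the law of a sum of independent white noises with control measures $\mu_l/(s+1)$. We keep only the $j$-th summand, by Jensen's inequality, and compare Gaussian and Rademacher averages. This gives

$$ES_j(G)\ge\sqrt{\frac2{\pi(s+1)}}\,\rho_j-1\ge\frac{\rho_j}{2\sqrt{s+1}}.$$

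As $\rho_j\ge\sqrt p$, (5.2) follows, and (1.7) is proved.

If all $R(\mathcal G_j)$ are finite, then (1.4) holds uniformly in $\mu$ and $f$ by Theorem 1 and (1.6). Conversely, such a uniform estimate makes the middle term of (1.7) finite. ∎

*Proof of the Corollary. Part a).* Let $\mathcal N_{[\,]}(t)$ be the $L_2(\mu)$-bracketing number of a class $\mathcal G$. The functions $(\varepsilon,x)\mapsto\varepsilon g(x)1_A(x)$ have mean zero and envelope $1_A$, and their bracketing numbers are at most $\mathcal N_{[\,]}(t)$. The bracketing maximal inequality [17, Theorem 2.14.2] therefore gives

$$\omega_{\mathcal G}(\delta)\le C\int_0^{\sqrt\delta}\sqrt{1+\log\mathcal N_{[\,]}(t)}\,dt.$$

By Fubini's theorem,

$$\Gamma(\mathcal G)\le C\int_0^1\sqrt{1+\log\mathcal N_{[\,]}(t)}\,\Big(\log\frac et\Big)^{(s-1)/2}dt.\tag{5.3}$$

Let $\mathcal G$ consist of the indicators of the closed convex polygons with rational vertices in the square. The indicator of every non-empty closed convex subset of the square is a pointwise limit of such functions. Moreover, $\log\mathcal N_{[\,]}(t)\le C/t$ by [17, Corollary 2.7.9]. So the right side of (5.3) is finite, and Theorem 1 applies with $\mathcal G_1=\dots=\mathcal G_s=\mathcal G$.

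*Part b).* Equip $\mathbb R^d$ with the norm $\inf\{c>0:\sum\psi(|v_k|/c)\le1\}$. Let $\mathcal G_1$ consist of the functions $\sum_{k\le d}b_k1_{(t_{k-1},t_k]}$, where $d\ge1$, the points $0=t_0<\dots<t_d=1$ are rational, and $b$ is a rational point of the dual unit ball. Since $\psi(1)=1$, these functions are bounded by 1. Take $\mathcal F=\{f\}$ and $\mathcal G_2=\dots=\mathcal G_s=\{1\}$. Duality and the right continuity of $I$ show that $Z(\nu_n)=\|I\|_\psi$.

Let $x_1,\dots,x_m\in[0,1]$, and let $\gamma_1,\dots,\gamma_m$ be independent standard normal variables. The process $t\mapsto m^{-1/2}\sum_{x_i\le t}\gamma_i$ has the law of a Brownian motion $B$ on $[0,1]$ composed with a non-decreasing function. Such a composition does not increase $\|\cdot\|_\psi$. Comparing Rademacher and Gaussian averages, we get

$$R(\mathcal G_1)\le\sqrt{\pi/2}\;E\|B\|_\psi.$$

By Taylor's theorem [16], Brownian paths have finite variation with respect to a gauge which equals $v^2/\log\log(1/v)$ near zero. So $\|B\|_\psi$ is almost surely finite, and by Fernique's theorem it is integrable. The statement now follows from (1.6) and Theorem 1. ∎

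## References

1. Adamczak, R.: Moment inequalities for $U$-statistics. Ann. Probab. **34**, 2288–2314 (2006)
2. Adamczak, R., Kutek, D.: Exponential inequalities and laws of the iterated logarithm for multiple Poisson–Wiener integrals and Poisson $U$-statistics. arXiv:2408.04090 (2024)
3. Arcones, M.A., Giné, E.: Limit theorems for $U$-processes. Ann. Probab. **21**, 1494–1542 (1993)
4. Borell, C.: On the Taylor series of a Wiener polynomial. Seminar notes, Case Western Reserve University, Cleveland (1984)
5. Boucheron, S., Lugosi, G., Massart, P.: Concentration inequalities. Oxford: Oxford University Press 2013
6. de la Peña, V.H., Giné, E.: Decoupling. From dependence to independence. New York: Springer 1999
7. Giné, E., Zinn, J.: Gaussian characterization of uniform Donsker classes of functions. Ann. Probab. **19**, 758–782 (1991)
8. Kim, J.H., Vu, V.H.: Concentration of multivariate polynomials and its applications. Combinatorica **20**, 417–434 (2000)
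9. Latała, R.: On the equivalence between geometric and arithmetic means for log-concave measures. In: Convex geometric analysis, MSRI Publ. **34**, pp. 123–127. Cambridge: Cambridge University Press 1999
10. Ledoux, M., Talagrand, M.: Probability in Banach spaces. Berlin: Springer 1991
11. Major, P.: On the tail behaviour of the distribution function of multiple stochastic integrals. Probab. Theory Relat. Fields **78**, 419–435 (1988)
12. Major, P.: An estimate on the supremum of a nice class of stochastic integrals and $U$-statistics. Probab. Theory Relat. Fields **134**, 489–537 (2006)
13. Major, P.: On a multivariate version of Bernstein's inequality. Electron. J. Probab. **12**, 966–988 (2007)
14. Minsker, S., Yao, S.: Deviation inequalities for $U$-processes of growing order, with applications to half-space depth. arXiv:2608.12056 (2026)
15. Rio, E.: Moment inequalities for sums of dependent random variables under projective conditions. J. Theor. Probab. **22**, 146–163 (2009)
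16. Taylor, S.J.: Exact asymptotic estimates of Brownian path variation. Duke Math. J. **39**, 219–241 (1972)
17. van der Vaart, A.W., Wellner, J.A.: Weak convergence and empirical processes. New York: Springer 1996
18. Wu, L.: A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. Probab. Theory Relat. Fields **118**, 427–438 (2000)
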